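\documentclass[10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Worst-Case Size of the Non-dominated Set of the Cable-Trench Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bi-objective cable-trench problem evaluates a rooted spanning tree by its total length and by the sum of its root-to-vertex distances. L\"ohken and Stiglmayr proved that the problem is intractable by constructing instances with $n$ vertices and $2^{(n-1)/2}$ non-dominated points.

We show that the maximum number of non-dominated points is $n^{n/3+o(n)}$. The lower bound holds already for metric costs, and the upper bound holds for all graphs with non-negative costs. For the generalized problem, in which each objective has its own edge costs, the maximum is $n^{n-o(n)}$. Moreover, the number of non-dominated extreme points is always at most $2^{O(n)}$, and weighted sums may find only a vanishing fraction of the non-dominated set.

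\bigskip
\emph{Keywords: multi-objective optimization, cable-trench problem, intractability, spanning trees, entropy}
\end{abstract}

\section{Problem Formulation}

\subsection{Cable-Trench Problem}

A tree that connects a set of sites to a server causes two kinds of cost. A trench is paid for once, whereas cable is paid for by every site whose path runs through the trench. The first cost is minimized by a minimum spanning tree and the second by a shortest path tree. Khuller et al.~\cite{KRY} construct trees that approximate both. Vasko et al.~\cite{Vasko} proposed to minimize a weighted sum of the two costs.

Throughout, $G=(V,E)$ is a connected simple graph with $n$ vertices, a root $v_0$ and edge costs $c\ge 0$. In a spanning tree $T$, let $p(v)$ be the parent of $v\neq v_0$ and let $d(v)$ be the cost of the path from $v_0$ to $v$. The \emph{load} $x(v)$ is the number of vertices in the subtree rooted at $v$, including $v$. Logarithms have base~2.

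\begin{definition}[CTP, cf.~\cite{Vasko}]
The trench cost and the cable cost of a spanning tree $T$ are
\[
c_\tau(T)=\sum_{v\ne v_0}c(v,p(v)),\qquad
c_\gamma(T)=\sum_{v\in V}d(v)=\sum_{v\ne v_0}x(v)\,c(v,p(v)).
\]
Given weights $\tau,\gamma\ge0$, the cable-trench problem asks for a spanning tree minimizing $\tau c_\tau+\gamma c_\gamma$.
\end{definition}

In the generalized problem~\cite{Vasko2}, the cable cost $s_\gamma$ and the trench cost $t_\tau$ are computed from two independent edge costs $s,t\ge 0$. Benedito et al.~\cite{Benedito} study the inapproximability of the CTP, and Davis et al.~\cite{Davis} describe tractable graph classes. Approximation algorithms for the closely related uniform cost-distance Steiner tree problem are given, e.g., in \cite{Foos,Perner}. These works concern a single weighted objective, while our subject is the set of all trade-offs.

\subsection{Bi-Objective Cable-Trench Problem}

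L\"ohken and Stiglmayr~\cite{LS} treat the two costs as separate objectives. We use the standard notions of multi-objective optimization, see \cite{Ehrgott}.

\begin{definition}[BCTP, cf.~\cite{LS}]
The bi-objective cable-trench problem is to minimize $f(T)=(c_\gamma(T),c_\tau(T))$ over all spanning trees of $G$. Its generalized version (BGCTP) has $f(T)=(s_\gamma(T),t_\tau(T))$.
\end{definition}

A tree $T$ is \emph{efficient} if no tree is at least as good in both objectives and better in one. Then $f(T)$ is a \emph{non-dominated point}, and $Y_N$ denotes the set of these points. The tree is \emph{strictly efficient} if every other tree is worse in at least one objective. Distinct strictly efficient trees thus give distinct non-dominated points. A non-dominated point is \emph{supported} if it minimizes a weighted sum with positive weights, and \emph{extreme} if it is a vertex of $\operatorname{conv}(Y_N)+\mathbb R^2_{\geq0}$.

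Let $N(n)$ be the maximum of $|Y_N|$ over all BCTP instances with $n$ vertices. The intractability proof in \cite[Theorem~2.7]{LS} joins triangles at the root and, following Hansen~\cite{Hansen}, assigns a separate digit of the objective values to each triangle. Together with Cayley's formula it gives, for odd $n$,
\[
2^{(n-1)/2}\le N(n)\le n^{n-2}.
\]
We are not aware of an improvement of either bound. For the bi-objective minimum spanning tree problem, Hamacher and Ruhe~\cite{HR} showed that all $n^{n-2}$ trees can give distinct non-dominated points. Their construction uses two opposed cost functions. In the BCTP there is only one cost function, and the objectives conflict only through the loads.

In Section~\ref{sec:results} we determine $N(n)$ up to lower-order terms in the exponent. We then compare the result with the generalized problem and with the weighted-sum formulation.

\section{Theoretical Results}\label{sec:results}

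\begin{theorem}\label{thm:main}
There is a constant $K$ such that, for all sufficiently large $n$,
\[
\Big(\frac{n}{K\log n}\Big)^{n/3}\;\le\;N(n)\;\le\;n^{n/3}(\log n)^{Kn}.
\]
In particular, $N(n)=n^{n/3+o(n)}$. The lower bound holds for complete graphs whose costs satisfy the triangle inequality and are positive integers with $O(n\log n)$ bits.
\end{theorem}

The two bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}.

\subsection{Intractability: The Lower Bound}\label{sec:lower}

We route $q^2$ paths, indexed by the cells of a $q\times q$ array, through a sequence of layers. The layers group the paths alternately by rows and by columns. Within each group the paths may be permuted freely, and the costs make all of these choices efficient. As in \cite{Hansen,LS}, different decisions are assigned different digits.

\begin{proposition}\label{prop:lower}
Let $q,m\ge2$ be integers, $J=(m-1)q^2$ and $n\ge 1+J+3q^3$. There is a BCTP instance on the complete graph with $n$ vertices that has at least $(q!)^{q(m-1)}$ strictly efficient trees. Its costs are positive integers with $O(n\log n)$ bits and satisfy the triangle inequality.
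\end{proposition}

\begin{proof}
We first construct a non-complete graph and add the missing edges at the end.

\emph{Graph.} Take layers $V_1,\dots,V_m$. Each consists of $q$ blocks, numbered $0,\dots,q-1$, of $q$ vertices each. Let $r(v)$ be the block number of $v$. Join $V_i$ completely to $V_{i+1}$ for $i<m$, and join $V_m$ to $v_0$. Number the vertices in each block of $V_1$ by $0,\dots,q-1$, and attach $2q+r+k$ pendant vertices to vertex $k$ of block $r$. So far there are $1+J+3q^3$ vertices. Any remaining vertices become pendant vertices at $v_0$.

\emph{Costs.} List $V_2\cup\dots\cup V_m$ as $u_1,\dots,u_J$, by increasing layer and, within a layer, by increasing block number. Put
\[
B=n^2,\qquad \Delta=B^{2J},\qquad C=n^4\Delta .
\]
Let $h(u_j)=B^{J-j}$, and $h=0$ on all other vertices. For $v\in V_i$ and $u\in V_{i+1}$ let
\[
\theta(v,u)=2q+i+r(v)+r(u)<n,
\]
and let $\theta=0$ on all other edges. Every edge $[v,u]$ has one endpoint, say $u$, that is one hop closer to the root than the other. Its cost is
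\[
c(v,u)=C+B^{J+1}h(v)-h(u)\,\theta(v,u)\in[C-\Delta,\,C+\Delta].
\]

\emph{Layered trees.} Call a spanning tree \emph{layered} if $p(v)$ is one hop closer to the root in the graph than $v$, for all $v\ne v_0$. The sum $\sum_{v\ne v_0}x(v)<n^2$ counts the hops on all root paths. It has the same value $D$ for all layered trees and is at least $D+1$ for every other tree. Since $C(D+1)-n^2\Delta>CD+n^2\Delta$, every non-layered tree has larger cable cost than every layered tree.

For a layered tree $T$ define
\[
\Theta(u)=\sum_{v:\,p(v)=u}\theta(v,u),\qquad
F(T)=\sum_{j=1}^J x(u_j)B^{J-j},\qquad
Q(T)=\sum_{j=1}^J \Theta(u_j)B^{J-j}.
\]
The last two sums are base-$B$ expansions, as all digits are smaller than $B$. We have
\[
c_\tau(T)=\text{const}-Q(T),\qquad c_\gamma(T)=CD+B^{J+1}F(T)-R(T),
\]
where $0\le R(T)\le nQ(T)<B^{J+1}$. Hence, among layered trees, a larger $F$ implies a larger cable cost, and a smaller $Q$ implies a larger trench cost.

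\emph{Regular trees.} Call a layered tree \emph{regular} if, for all $i<m$, the map $p\colon V_i\to V_{i+1}$ is a bijection and
\begin{equation}\label{eq:regular}
x(v)=\theta(v,p(v))\qquad\text{for all }v\in V_i.
\end{equation}
For $v\in V_i$ put $k(v)=x(v)-2q-i-r(v)$. Then \eqref{eq:regular} says that $r(p(v))=k(v)$.

We build the regular trees layer by layer and maintain that $v\mapsto(r(v),k(v))$ is a bijection from $V_i$ to $\{0,\dots,q-1\}^2$. This holds for $i=1$. If it holds for $i$, exactly $(q!)^q$ bijections $V_i\to V_{i+1}$ satisfy \eqref{eq:regular}. Each of them has $x(p(v))=x(v)+1$, and therefore
\[
\big(r(p(v)),\,k(p(v))\big)=\big(k(v),\,r(v)\big).
\]
So the property holds for $i+1$, and there are $(q!)^{q(m-1)}$ regular trees.

\emph{Efficiency.} Let $T$ be regular and let $T'\ne T$ be layered. Quantities of $T'$ carry a prime. Let $u=u_j\in V_{i+1}$ be the first vertex of the list whose sets of children in $T$ and $T'$ differ. Then the loads on $V_1,\dots,V_i$ agree in the two trees, and so do the first $j-1$ digits of $F$ and of $Q$. If $x'(u)>x(u)$, then $T'$ has larger cable cost. Assume therefore that $x'(u)\le x(u)$.

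Let $v$ be a child of $u$ in $T'$. By the choice of $j$, its parent in $T$ does not precede $u$ in the list. Thus $k(v)=r(p(v))\ge r(u)$, that is, $\theta(v,u)\le x(v)$. Summing over the children of $u$ in $T'$ gives
\[
\Theta'(u)\le x'(u)-1\le x(u)-1=\Theta(u).
\]
Suppose that equality holds throughout, and let $v^*$ be the child of $u$ in $T$. Then all children $v$ of $u$ in $T'$ satisfy $k(v)=r(u)=k(v^*)$, and their loads sum to $x(v^*)$. All loads on $V_i$ lie in $[2q+i,\,4q+i-2]$, so there is exactly one such child $v$. From $x(v)=x(v^*)$ and $k(v)=k(v^*)$ we get $r(v)=r(v^*)$ and hence $v=v^*$, contrary to the choice of $u$. Consequently $\Theta'(u)<\Theta(u)$, and $T'$ has larger trench cost. Every regular tree is thus strictly efficient.

\emph{Completion.} Give each missing edge the cost $C+2n\Delta$. A tree using such an edge has trench cost at least $(n-1)C+(n+2)\Delta$, which exceeds that of every regular tree. So regular trees remain strictly efficient. The largest cost is at most twice the smallest, which implies the triangle inequality.
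\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Choose $q=\lfloor(n/\log n)^{1/3}\rfloor$ and $m-1=\lfloor(n-1-3q^3)/q^2\rfloor$. Then $J\ge n-4q^3\ge n-4n/\log n$. Since $q!\ge(q/\mathrm e)^q$, Proposition~\ref{prop:lower} yields
\[
\log N(n)\ge J\log\frac q{\mathrm e}\ge\frac n3\log\frac n{\log n}-O(n).\qedhere
\]
\end{proof}

\subsection{A Matching Upper Bound}\label{sec:upper}

The plan is as follows. Up to a small amount of side information, an efficient tree is determined by its loads. A load of at most $n^{1/3}$ takes $\frac13\log n$ bits. The vertices with larger loads can be arranged in layers of size at most $n^{2/3}$, and the matching between two consecutive layers takes at most $\frac23\log n$ bits per vertex. We show that this amount covers both the upward and the downward transition between the loads of the two layers. As one direction suffices to describe the loads, we save a factor of two.

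\subsubsection{Exchange Properties}

Call an instance \emph{generic} if the graph is complete and the costs are positive and linearly independent over $\mathbb Q$. Different edge sets then have different total costs.

It suffices to bound the number of efficient trees of a generic instance. Indeed, adding missing edges with sufficiently large costs does not change $Y_N$. Next, make the costs generic by a perturbation so small that every strict inequality between the values of an objective on two trees is preserved. For each originally efficient $T$, there is an efficient tree $T'$ of the perturbed instance that is no worse than $T$ in either perturbed objective. Then $T'$ is also no worse under the original costs, so it has the same original objective vector as $T$. Different points of $Y_N$ therefore give different trees $T'$.

For the rest of Section~\ref{sec:upper} we fix a generic instance with $n$ large, and $T$ denotes an efficient tree.

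An \emph{antichain} is a set of vertices none of which is a proper ancestor of another. Let $A\subseteq V\setminus\{v_0\}$ be an antichain, and give each $v\in A$ a new parent $p'(v)$ outside all subtrees rooted in $A$. The result is a spanning tree. With
\begin{equation}\label{eq:ab}
a_v=c(v,p'(v))-c(v,p(v)),\qquad b_v=a_v+d(p'(v))-d(p(v)),
\end{equation}
the trench cost changes by $\sum_{v\in A}a_v$ and the cable cost by $\sum_{v\in A}x(v)b_v$. Every vertex of $p(A)$ is an allowed new parent.

\begin{lemma}\label{lem:near}
If $v\ne v_0$, $u\ne v$ and $c(v,u)<c(v,p(v))$, then $d(u)>d(p(v))$.
\end{lemma}

\begin{proof}
Otherwise $d(u)<d(v)$, so $u$ lies outside the subtree of $v$. Making $u$ the parent of $v$ then improves both objectives.
\end{proof}

\begin{lemma}\label{lem:exchange}
Let $A\subseteq V\setminus\{v_0\}$ be an antichain, let $\pi$ be a permutation of $A$, and define $a_v$ by \eqref{eq:ab} with $p'=p\circ\pi$. Suppose there is a number $\xi>0$ such that $x(v)\ge\xi$ whenever $a_v>0$, and $x(v)\le\xi$ whenever $a_v<0$. Then $\sum_{v\in A}a_v\ge0$.
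\end{lemma}

\begin{proof}
Since $\pi$ is a permutation, $\sum_A b_v=\sum_A a_v$. Suppose this sum is negative. If $a_v<0$, then $b_v>0$, since otherwise moving $v$ alone gives a tree that dominates $T$. If $a_v=0$, then $p'(v)=p(v)$ and $b_v=0$. Move only the vertices in
\[
S=\{v: a_v<0\}\cup\{v: a_v>0,\ b_v\le0\}.
\]
All other vertices of $A$ have $a_v,b_v\ge0$, so $\sum_S a_v<0$ and $\sum_S b_v<0$. Furthermore, $x(v)b_v\le\xi b_v$ for every $v\in S$. Hence both objectives decrease, a contradiction.
\end{proof}

\subsubsection{Loads and Layers}

A \emph{record} is a function on the set of efficient trees. It is \emph{short} if it takes at most $(\log n)^{O(n)}$ values, with an absolute constant in the exponent. Put $L=\lceil\log(n+1)\rceil$. A short record may store $O(\log L)$ bits for every vertex, and in addition $O(n/L)$ items of $O(L)$ bits each. We shall use three short records.

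For each non-leaf $u$, choose a child of maximum load as its \emph{main child}. The others are its \emph{side children}. Let $g(u)$ be $x(u)$ minus the load of the main child. Here and below, ties are broken by a fixed rule.

\begin{lemma}\label{lem:loads}
There is a short record that determines $g$ and, together with the load vector $x$, determines $T$.
\end{lemma}

\begin{proof}
For each vertex, record whether it is a leaf and list the loads of its side children. This determines $g$. Every proper ancestor of a side child $v$ has load greater than $2x(v)$. So the side children with loads in $[2^i,2^{i+1})$ form an antichain, and there are at most $n/2^i$ of them. The record therefore needs $O\big(n+\sum_{i\ge 0}(i+1)n/2^i\big)=O(n)$ bits, including delimiters.

Given also $x$, we know the multiset of the loads of the children of every vertex. For the antichain $A=\{v\ne v_0:x(v)=k\}$ we thus know the values of $p|_A$ with their multiplicities. By Lemma~\ref{lem:exchange} with $\xi=k$, the map $p|_A$ has minimum cost among all maps with these values and multiplicities. As $A$ and $p(A)$ are disjoint, different maps have different edge sets, and the minimum is unique. Applying this to every $k$ recovers $T$.
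\end{proof}

Call $v$ \emph{heavy} if $x(v)>n^{1/3}$, and \emph{light} otherwise. The heavy vertices form a subtree containing the root. An antichain of heavy vertices has size at most $n^{2/3}$. In particular, at most $2n^{2/3}$ heavy vertices have either no heavy child or several heavy children.

Consider the maximal sequences of heavy vertices in which each vertex is the only heavy child of the next. There are at most $2n^{2/3}$ of them, and they partition the heavy vertices. Cut them into \emph{segments} $(u_1,\dots,u_m)$ with $m\le L$, using at most $2n^{2/3}+n/L=O(n/L)$ segments in total. In a segment, $u_i$ is the main child of $u_{i+1}$, so
\begin{equation}\label{eq:step}
x(u_{i+1})=x(u_i)+g(u_{i+1}).
\end{equation}

Rank all vertices by non-increasing $d$, and let $\rho(v)\in\{1,\dots,n\}$ be the rank of $v$. Then $\rho(v)<\rho(p(v))$. The \emph{anchor} of a segment is the integer $t\in[\rho(u_1),\rho(u_m)]$ that is divisible by the highest power of two, say $2^\ell$. Odd and even multiples of $2^\ell$ alternate, so $t$ is unique and
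\begin{equation}\label{eq:anchor}
t-2^\ell<\rho(u_i)<t+2^\ell\qquad(i=1,\dots,m).
\end{equation}
A \emph{bundle} is the set of all segments with a given anchor $t$ and a given length $m$. Its \emph{layers} are $W_1,\dots,W_m$, where $W_i$ is the set of the $i$-th vertices of these segments. Thus $p$ maps $W_i$ bijectively onto $W_{i+1}$.

The next proof uses a greedily chosen fingerprint, in the manner of Kleitman and Winston~\cite{KW}.

\begin{lemma}\label{lem:layers}
Every layer is an antichain. There is a short record that determines, for every bundle, the sequence of sets $W_1,\dots,W_m$ and the loads on $W_1$ and $W_m$.
\end{lemma}

\begin{proof}
Suppose a vertex of a segment $\sigma'$ is a descendant of a vertex of another segment $\sigma$. Its path to the root consists of heavy vertices. This path leaves $\sigma'$ at the last vertex of $\sigma'$, and it can enter $\sigma$ only at the first vertex of $\sigma$. Hence the rank intervals of the two segments are disjoint and their anchors differ. This proves the first claim.

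We next construct estimates $\hat\rho$ of the ranks. For $v\ne v_0$ let
\[
\Gamma(v)=\{u\ne v: c(v,u)\le c(v,p(v))\}.
\]
By Lemma~\ref{lem:near} and genericity, $\rho(u)\le\rho(p(v))$ for all $u\in\Gamma(v)$. Start with $\hat\rho=\infty$ everywhere and scan the vertices $v\ne v_0$ by non-decreasing $\rho(p(v))$. If more than $L$ vertices $u\in\Gamma(v)$ still have $\hat\rho(u)=\infty$, call $v$ a \emph{pivot} and set $\hat\rho(u)=\rho(p(v))$ for all of them. There are at most $n/L$ pivots. At the end,
\begin{equation}\label{eq:estimate}
\hat\rho\ge\rho,\qquad
\big|\{u\in\Gamma(v):\hat\rho(u)>\rho(p(v))\}\big|\le L\quad\text{for all }v\ne v_0.
\end{equation}

Record the following data.
\begin{enumerate}
\item The triples $(v,p(v),\rho(p(v)))$ of all pivots, in scanning order. They determine $\hat\rho$.
\item For each vertex, whether it is heavy and, if so, its position $i$ in its segment and the numbers $m$ and $\ell$ of that segment.
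\item For the first and the last vertex of each segment, its load and the anchor of the segment.
\item For each vertex $u_i$ with $i<m$, a \emph{pointer}. It is $0$ if $\hat\rho(u_{i+1})<t+2^\ell$. Otherwise it is the position of $u_{i+1}$ when the set $\{u\ne u_i:\hat\rho(u)\ge t+2^\ell\}$ is sorted by increasing $c(u_i,u)$.
\end{enumerate}
Since $t+2^\ell>\rho(u_{i+1})$, all pointers are at most $L$ by \eqref{eq:estimate}. Also $i,m,\ell\le L$. So the record is short.

It remains to recover, for each heavy vertex, the anchor of its segment. We use induction on the position. For position $1$ the anchors are recorded. Suppose they are known for position $i$. Every vertex in position $i$ with a positive pointer then identifies its parent, which has the same anchor. Any remaining vertex $u$ in position $i+1$ follows a vertex with pointer $0$. By \eqref{eq:anchor} and \eqref{eq:estimate}, its anchor $t$ satisfies
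\[
t-2^\ell<\rho(u)\le\hat\rho(u)<t+2^\ell .
\]
So $t$ is the unique odd multiple of $2^\ell$ at distance less than $2^\ell$ from $\hat\rho(u)$. The triples $(t,m,i)$ now determine the layers.
\end{proof}

\subsubsection{Matchings Between Layers}

A family $\mathcal F$ of subsets of a finite set $R$ \emph{shatters} $S\subseteq R$ if every subset of $S$ has the form $U\cap S$ with $U\in\mathcal F$. The Sauer--Shelah lemma \cite{Sauer,Shelah} states that if $\mathcal F$ shatters no set with more than $k$ elements, then
\[
|\mathcal F|\le\sum_{j=0}^k\binom{|R|}j\le(|R|+1)^k .
\]
We use it to split the matching between two layers into two parts, each of which can be read off from the loads on one side.

\begin{lemma}\label{lem:labels}
For each efficient tree and each pair $A=W_i$, $A'=W_{i+1}$ of consecutive layers of a bundle, one can choose labelings $Z$ of $A$ and $Z'$ of $A'$ so that the following holds for a suitable third short record. Among trees that agree in all three records,
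\begin{enumerate}
\item[(a)] $Z$ is a function of $x|_A$, and $Z'$ is a function of $x|_{A'}$;
\item[(b)] the pair $(Z,Z')$ and the matching $M=p|_A$ determine each other.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $S\subseteq A$ \emph{tight} if $M|_S$ is the cheapest bijection from $S$ to $M(S)$. The empty set is tight.

\emph{Labels.} Write the loads as binary words of length $L$. For binary words $\omega$ of length at most $L$ we recursively define sets $A_\omega\subseteq A$, all of whose loads begin with $\omega$. For the empty word, take $A$.

If $|\omega|<L$, successively remove $L^2$ tight sets from $A_\omega$, each of maximum cardinality among the remaining vertices. The vertices of the $j$-th set get the label $(\omega,j)$. Split the remainder $R_\omega$ into $A_{\omega0}$ and $A_{\omega1}$ according to the next binary digit of the load. By the greedy choice, every tight subset of $R_\omega$ has size at most
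\[
k_\omega=\lfloor|A_\omega|/L^2\rfloor.
\]
If $|\omega|=L$, all loads in $A_\omega$ are equal, so $A_\omega$ is tight by Lemma~\ref{lem:exchange}. Its vertices get the label $(\omega,1)$. This defines $Z$, and we put $Z'(M(v))=Z(v)$.

\emph{Number of possible splits.} Let $|\omega|<L$. For a permutation $\pi$ of $R_\omega$ write $a_v=c(v,M(\pi(v)))-c(v,M(v))$. Call $U\subseteq R_\omega$ \emph{admissible} if there is no $\pi$ with
\[
\sum_{v\in R_\omega} a_v<0,\qquad \{v:a_v>0\}\subseteq U,\qquad \{v:a_v<0\}\cap U=\emptyset .
\]
The family of admissible sets depends only on $M$ and $R_\omega$. It contains $A_{\omega1}$, by Lemma~\ref{lem:exchange} applied to the antichain $R_\omega$ and the number $\xi$ with binary word $\omega10\dots0$.

Every set $S$ shattered by this family is tight. Otherwise some permutation of $S$, extended to $R_\omega$ by the identity, has $\sum_v a_v<0$, and then no $U$ with $U\cap S=\{v:a_v>0\}$ is admissible. By the Sauer--Shelah lemma there are at most $(n+1)^{k_\omega}\le2^{Lk_\omega}$ admissible sets. The index of $A_{\omega1}$ among them, in lexicographic order, can thus be written with exactly $Lk_\omega$ bits. The sets $A_\omega$ for words of one length are disjoint, so
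\[
\sum_{|\omega|<L}Lk_\omega\le L\cdot L\cdot\frac{|A|}{L^2}=|A|.
\]

\emph{Record.} Concatenate these indices, ordering the words $\omega$ by length and then lexicographically. Pad the string to $|A|$ bits and record one bit at each vertex of $A$, in a fixed vertex order. At each vertex of $A$ or $A'$ with label $(\omega,j)$, also record $|\omega|$ and $j$. Do this for all pairs of consecutive layers. A vertex occurs at most once in the role of $A$ and once in the role of $A'$. It therefore receives $O(\log L)$ bits, and the record is short.

\emph{Property (a).} The word $\omega$ in the label of $v\in A$ is the prefix of $x(v)$ of the recorded length. For $u\in A'$ it is the corresponding prefix of $x(u)-g(u)$, by \eqref{eq:step}. In both cases $j$ is recorded.

\emph{Property (b).} Each label class is tight. So $M$ maps the vertices of $A$ with a given label to those of $A'$ with that label by the unique cheapest bijection. Hence $(Z,Z')$ determines $M$.

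Conversely, let $M$ be given. We recover the sets $A_\omega$ in the order used for the string, starting from $A$. Once $A_\omega$ is known, so are $k_\omega$ and $R_\omega$, since $R_\omega$ consists of the vertices of $A_\omega$ whose recorded length exceeds $|\omega|$. From $M$ we obtain the admissible subsets of $R_\omega$. The next $Lk_\omega$ bits identify $A_{\omega1}$ and thereby $A_{\omega0}$. The word in the label of $v$ is the $\omega$ of the recorded length with $v\in A_\omega$. This gives $Z$, and $Z'=Z\circ M^{-1}$.
\end{proof}

\subsubsection{Counting the Efficient Trees}

We write $H$ for Shannon entropy and use its standard properties, see \cite{CT}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The records of Lemmas~\ref{lem:loads}, \ref{lem:layers} and~\ref{lem:labels} partition the efficient trees into $(\log n)^{O(n)}$ classes. We show that each class $\mathcal C$ has at most $n^{n/3}$ members.

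Choose $T\in\mathcal C$ uniformly at random. By Lemma~\ref{lem:loads}, $\log|\mathcal C|=H(x)$. The function $g$ and the layers of all bundles are constant on $\mathcal C$. Consider one bundle, with layers $W_1,\dots,W_m$ of common size $k$. Layers are antichains of heavy vertices, so $k\le n^{2/3}$. Put $X_i=x|_{W_i}$.

Fix $i<m$ and let $M,Z,Z'$ be as in Lemma~\ref{lem:labels}. By \eqref{eq:step}, either of $X_i$ and $X_{i+1}$ determines the other once $M$ is given. Lemma~\ref{lem:labels} therefore yields
\begin{align*}
H(X_{i+1}\mid X_i)&\le H(M\mid X_i)\le H(M\mid Z)=H(Z'\mid Z),\\
H(X_i\mid X_{i+1})&\le H(M\mid X_{i+1})\le H(M\mid Z')=H(Z\mid Z')\le H(Z).
\end{align*}
Adding the two lines gives
\[
H(X_{i+1}\mid X_i)+H(X_i\mid X_{i+1})\le H(Z,Z')=H(M)\le\log k!\le\tfrac23k\log n .
\]
Both $X_1$ and $X_m$ are constant on $\mathcal C$. Applying the chain rule once from each end, we obtain
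\[
2H(X_1,\dots,X_m)\le\sum_{i=1}^{m-1}\big(H(X_{i+1}\mid X_i)+H(X_i\mid X_{i+1})\big)\le\tfrac23mk\log n .
\]
So the loads of the $mk$ vertices of the bundle have joint entropy at most $\frac13mk\log n$. The load of a light vertex takes at most $n^{1/3}$ values and has entropy at most $\frac13\log n$. By subadditivity, $H(x)\le\frac n3\log n$.
\end{proof}

\subsection{The Generalized Problem}

The upper bound depends on both objectives having the same edge costs. Without this restriction the constant $1/3$ in the exponent becomes $1$, as a digit construction in the spirit of \cite{HR} shows.

\begin{theorem}
The maximum number of non-dominated points of a BGCTP instance with $n\ge2$ vertices lies between $(n-1)!$ and $n^{n-2}$.
\end{theorem}

\begin{proof}
The upper bound is Cayley's formula. For the lower bound, take the complete graph on $v_0,\dots,v_{n-1}$, let $B=n^2$, and put
\[
s(v_i,v_j)=C(i-j)+jB^i,\qquad t(v_i,v_j)=(n-j)B^i\qquad(j<i).
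\]
Call a tree \emph{increasing} if every $v_i$ with $i\ge1$ has a parent $v_{j(i)}$ with $j(i)<i$. There are $(n-1)!$ such trees. The coefficient of $C$ in $s_\gamma$ is at least $\sum_i i$, with equality exactly for increasing trees. For large $C$, every other tree therefore has larger cable cost than every increasing tree.

For increasing trees,
\[
s_\gamma=\text{const}+\sum_{i\ge1} x(v_i)\,j(i)\,B^i,\qquad t_\tau=\text{const}-\sum_{i\ge1} j(i)\,B^i,
\]
and all digits are smaller than $B$. Given two increasing trees, let $i$ be the largest index at which their parents differ. The loads of $v_i,\dots,v_{n-1}$ agree in the two trees. Hence the tree with the smaller $j(i)$ has smaller cable cost and larger trench cost. All increasing trees are thus strictly efficient.
\end{proof}

\subsection{Weighted Sums Versus the Non-dominated Set}

A four-vertex example in \cite{LS} shows that the CTP can miss a non-dominated point for all choices of the weights. In fact, it can miss almost all of them. The first part of the next proof adapts the divide-and-conquer argument used for parametric shortest paths by Gusfield~\cite{Gusfield} and for shadows of polytopes by Hrube\v{s} and Yehudayoff~\cite{HY}.

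\begin{theorem}
Every BCTP instance has at most $2^{O(n)}$ non-dominated extreme points. There are instances with $n^{n/3-o(n)}$ non-dominated points of which only $2^{O(n)}$ are supported.
\end{theorem}

\begin{proof}
For vertex weights $\mu\ge0$, consider the concave function
\[
\lambda\mapsto\min_T\Big(\lambda c_\tau(T)+\sum_{v}\mu(v)d(v)\Big),\qquad\lambda>0 .
\]
For $\mu=1$, its linear pieces correspond to the non-dominated extreme points. Let $P(k)$ be the maximum number of pieces over all weighted instances with at most $k+1$ vertices.

A tree with $k\ge2$ edges is the union of two subtrees that share exactly one vertex $z$ and have at most $2k/3$ edges each. To see this, let $z$ be a centroid, so that each branch at $z$ has at most $\lfloor(k+1)/2\rfloor\le2k/3$ edges. Take a branch with at least $k/3$ edges if there is one. Otherwise collect branches until they first contain at least $k/3$ edges.

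There are at most $(k+1)2^k$ choices for the vertex sets $U_1\ni v_0$ and $U_2$ of the two subtrees. For a fixed choice, the minimization separates into two instances. One is on $U_2$ with root $z$. The other is on $U_1$ with root $v_0$, where the weight of $U_2\setminus\{z\}$ is added to that of $z$. The sum of their value functions is a minimum of at most $2P(\lfloor2k/3\rfloor)$ affine functions. Hence
\[
P(k)\le(k+1)2^{k+1}P(\lfloor2k/3\rfloor),\qquad P(1)=1,
\]
which gives $P(k)\le2^{O(k)}$.

For the second claim, perturb the lower-bound instance so that its costs become algebraically independent over $\mathbb Q$ and its regular trees stay strictly efficient. If some supported point were not extreme, three distinct trees $T_1,T_2,T_3$ would minimize $\lambda c_\tau+c_\gamma$ for the same $\lambda>0$. Regard
\[
\alpha_i=c_\tau(T_i)-c_\tau(T_1),\qquad \beta_i=c_\gamma(T_i)-c_\gamma(T_1)\qquad(i=2,3)
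\]
as linear forms in the edge costs. At the given costs, $\beta_i=-\lambda\alpha_i$ and $\alpha_i\ne0$. By algebraic independence, $\alpha_2\beta_3=\alpha_3\beta_2$ is then a polynomial identity. The forms $\alpha_2$ and $\alpha_3$ are not proportional, because three distinct $0/1$ vectors are never collinear. Thus $\beta_2=\kappa\alpha_2$ for a constant $\kappa$. The coefficient of an edge in $T_2\setminus T_1$ shows that $\kappa>0$, which contradicts $\kappa=-\lambda$.
\end{proof}

\section{Concluding Remarks}

The non-dominated set of the bi-objective cable-trench problem has worst-case size $n^{n/3+o(n)}$. This is also the worst-case number of iterations of the $\epsilon$-constraint method of \cite{LS}, which finds one non-dominated point per iteration. The bound lies strictly between the $2^{O(n)}$ trees that suffice to solve the CTP for all weights and the $n^{n-o(n)}$ points of the generalized problem.

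The two bounds in Theorem~\ref{thm:main} still differ by a factor of $(\log n)^{O(n)}$, and we do not know whether $N(n)=n^{n/3}2^{\pm O(n)}$. The large numbers in the construction cannot be avoided. With integer costs of at most $c_{\max}$ one has $|Y_N|\le(n-1)c_{\max}+1$, so costs with $\Omega(n\log n)$ bits are necessary to reach the lower bound.

\end{document}
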